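# PAC Learning of Causal Trees from Sampled Experiments without Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal trees of bounded degree with latent internal variables are known to be PAC-learnable when every experiment returns an exact probability and the data satisfy a faithfulness condition. We remove both requirements. Our algorithm learns a Boolean causal tree of unknown structure and arbitrary depth in polynomial time, under any input distribution, from experiments that each reveal one random value of the target variable. It places no condition on the probability tables and uses a number of random examples linear in the number of inputs. When the experiments are exact, it attains the earlier guarantee of exact prediction without faithfulness.

## Introduction

A causal tree describes a stochastic mechanism in which the inputs at the leaves act on a target at the root through a hierarchy of latent variables. A learner who can set only the inputs and see only the target must infer both the hierarchy and its conditional probability tables (CPTs). In this paper we ask whether this can be done efficiently when an experiment returns an outcome rather than a probability.

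The closest work is that of Tadepalli and Russell (2021), which extends an algorithm for known structures (Tadepalli, Barrie, and Russell 2019). Their main theorem PAC-learns Boolean causal trees with $p$ leaves, $q$ other nodes and constant degree $k$ under two assumptions. First, an oracle returns the exact probability of the target on any chosen input. Second, the model is $\alpha$-faithful, meaning that a random example refutes each false independence relation for a candidate subtree with probability at least $\alpha$. Their sample size is at least $\frac q\epsilon\ln\frac{2q}\delta$ and also grows linearly in $1/\alpha$, which is not bounded in terms of the model size. They leave approximate oracles as an open problem.

Related results restrict the problem in other ways. Deterministic read-once formulas of bounded fan-in are learnable from membership and equivalence queries (Angluin, Hellerstein, and Karpinski 1993; Bshouty, Hancock, and Hellerstein 1995a). Arithmetic read-once formulas, which include causal trees of degree two, can be interpolated from exact evaluations (Bshouty, Hancock, and Hellerstein 1995b; Shpilka and Volkovich 2014). Schapire (1994) learns probabilistic read-once formulas from random outcomes, but under product distributions. Angluin et al. (2009) learn probabilistic circuits of logarithmic depth by intervening on internal wires. In a quantum setting, Cohen (2026) learns the topology of tree tensor networks, assuming a gap between correct and incorrect subtrees.

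We show that neither exact answers nor faithfulness is needed. From $O((p+\log\frac1\delta)/\epsilon)$ unlabeled examples, our algorithm finds a causal tree of degree at most $k$ that predicts the probability of the target within $\eta$ on all but an $\epsilon$ fraction of the inputs. It tolerates arbitrary oracle errors of size $(\eta/(2^kp))^{O(k)}$, so for fixed $k$ polynomially many sampled outcomes suffice. With an exact oracle one may take $\eta=0$. For fixed $k$ and $\eta$, the number of examples is optimal up to a logarithmic factor among learners with polynomially many queries.

There are two obstacles. Without faithfulness, the sample may contain no evidence against a wrong subtree, so we construct the evidence by experiments. With noise, some wrong subtrees cannot be refuted at all, and errors could multiply if later tests relied on them. We therefore finish all structural tests before estimating any latent variable. We then prove that every set of inputs accepted by the tests acts approximately like a subtree in every context. As a result, the errors of the CPTs only add.

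## Problem Setup

All variables are Boolean. The leaves of a causal tree are the inputs $1,\dots,p$, and we call the other nodes *gates*. The *parents* $Pa(v)$ of a gate $v$ are its direct causes. There are at most $k$ of them, where $k\ge2$ is known. We picture the root at the top and write $L(v)$ for the set of leaves under $v$, with $L(i)=\{i\}$ for a leaf. A set of leaves *meets* $v$ if it intersects $L(v)$.

Let $u_v(x)=\Pr(v=1\mid do(x))$, and let $g_v:[0,1]^{Pa(v)}\to[0,1]$ be the multilinear extension of the CPT of $v$. The parents of a gate are independent given the inputs, so
$$u_i(x)=x_i,\qquad u_v(x)=g_v\big((u_c(x))_{c\in Pa(v)}\big).$$
The function to be learned is $f=u_{\rm root}$, which we regard as a multilinear polynomial.

The learner receives independent inputs from an arbitrary unknown distribution $P$, and can perform one of two kinds of experiment.

* The oracle $\mathrm{EXP}_\tau$ takes $x\in\{0,1\}^p$ and returns any $\tilde f(x)\in[0,1]$ with $|\tilde f(x)-f(x)|\le\tau$. The exact oracle is $\mathrm{EXP}_0$.
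* A *sampled experiment* takes $x\in\{0,1\}^p$ and returns a fresh random bit with mean $f(x)$.

Oracle answers are stored, so we may treat $\tilde f$ as a function and extend it multilinearly. Arithmetic on the answers has unit cost. The goal is to output, with probability at least $1-\delta$, a causal tree whose function $h$ satisfies
$$\Pr_{x\sim P}\big(|h(x)-f(x)|>\eta\big)\le\epsilon. \tag{1}$$
The output may ignore some inputs. Its structure need not equal that of the target, which $f$ does not in general determine.

## Causal Effects in Causal Trees

This section collects the two algebraic tools used in the analysis.

The derivative $f_i=\partial_if$ is the causal effect of changing input $i$ from 0 to 1. We write $f_{il}=\partial_i\partial_lf$, and $\partial_S$ for the mixed derivative in a set $S$ of variables. At a Boolean point, $\partial_Sf$ is a signed sum of $2^{|S|}$ values of $f$.

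**Definition 1** *For a gate $v$ and a nonempty $K\subseteq Pa(v)$, the* factor *$\phi_{v,K}(x)$ is $\partial_Kg_v$ evaluated at $(u_c(x))_{c\in Pa(v)}$. For a set $S$ of leaves, $S_v$ is the set of parents of $v$ that $S$ meets.*

The factor $\phi_{v,K}$ depends only on the leaves under $Pa(v)\setminus K$, and $|\phi_{v,K}|\le2^{|K|-1}$ on $[0,1]^p$. The next lemma is a higher-order form of the chain rule of Tadepalli and Russell (2021).

**Lemma 1** *For every nonempty $S\subseteq L(v)$, we have $\partial_Su_v=\prod_b\phi_{b,S_b}$, where $b$ ranges over the gates in the subtree of $v$ that $S$ meets.*

**Proof:** The claim is trivial at a leaf. At a gate, $g_v$ is multilinear and its arguments depend on disjoint sets of leaves. Hence $\partial_Su_v=\phi_{v,S_v}\prod_{c\in S_v}\partial_{S\cap L(c)}u_c$, and induction applies. □

We call the terms of this product for $\partial_Sf$ the *factors of $S$*. A leaf $s\notin S$ can affect only one of them, namely the one at the lowest gate above $s$ that $S$ meets.

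Let $\|F\|$ be the maximum of $|F|$ over the unit cube of its variables, and let $\mathbb G=\{0,\frac14,\frac12,\frac34,1\}$. The following interpolation bounds are standard.

**Lemma 2** *Let $F,F_1,\dots,F_n$ be polynomials in $r$ variables, of degree at most 4 in each variable.*

*(a) If $|F|\le\omega$ on $\mathbb G^r$, and $|x_a|\le R_a$ with $R_a\ge1$ for all $a$, then $|F(x)|\le\omega\prod_a5(8R_a)^4$.*

*(b) Let $\beta=(5(4n)^4)^{-r}$. Some $x\in[0,1]^r$ satisfies $|F_a(x)|\ge\beta\|F_a\|$ for all $a$. In particular, $\|F_1\cdots F_n\|\ge\beta^n\prod_a\|F_a\|$.*

**Proof:** For (a), apply Lagrange interpolation in each variable. Each of the five basis polynomials has absolute value at most $(8R_a)^4$ at $x_a$.

For (b), fix all but the first variable of $F_a$ at a maximizer of $|F_a|$. Consider the $4n+1$ multiples of $1/(4n)$ in $[0,1]$. The resulting univariate polynomial has absolute value below $\|F_a\|/(5(4n)^4)$ at no more than four of them, since interpolation through five such points would contradict the value of its maximum. So one of these points is good for every $a$. Fixing the first variable there reduces each norm by a factor of at most $5(4n)^4$. Repeat for the other variables. □

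## The Learning Algorithm

We begin by reducing the problem to one in which every input has a known, noticeable effect. We then give the tree-building procedure and analyze its parts in turn.

### Witnesses

**Definition 2** *A $\gamma$-*witness *for input $i$ is a point $a^i\in\{0,1\}^p$ with $|f_i(a^i)|\ge\gamma$.*

Witnesses are a quantitative version of the justifying assignments used for read-once formulas (Bshouty, Hancock, and Hellerstein 1995a).

For a set $V$ of inputs, let $f_V$ be $f$ with the inputs outside $V$ set to 0, and define $\tilde f_V$ likewise. Summing out the nodes that $V$ does not meet shows that $f_V$ is again computed by a causal tree of degree at most $k$. Algorithm 1 discards inputs until each remaining one has a witness. This is the only use of the random examples.

**Algorithm 1** Learn($\eta,\tau,k$, sample)

1. $V\leftarrow\{1,\dots,p\}$ and $\gamma\leftarrow\eta/(6p)$.
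2. While some $i\in V$ has $|\partial_i\tilde f_V(x)|\le2\gamma$ for every example $x$, remove one such $i$ from $V$.
3. If $|V|\le1$, return a root with parent set $V$ and CPT $\tilde f_V$.
4. For each $i\in V$, let $a^i$ be an example, restricted to $V$, with $|\partial_i\tilde f_V(a^i)|>2\gamma$.
5. Return BuildTree applied to $\tilde f_V$ and $(a^i)_{i\in V}$.

### The Tree-Building Algorithm

For the rest of this section, $f$ is a causal tree on $p\ge2$ inputs, and every input $i$ has a given $\gamma$-witness $a^i$, where $0<\gamma\le1$. Algorithm 2 identifies each node of its output with the set of inputs under it. It uses $k$ and $\tau$, but not $\gamma$.

**Algorithm 2** BuildTree

1. Call ListCubes to obtain a set of test points.
2. Starting from $\{1,\dots,p\}$, recursively apply Split to every set with more than one element. The parts of a set become its parents.
3. Apply FitCPT to the resulting gates, from the leaves to the root.

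**Theorem 1** *There is an absolute constant $C$ with the following property. Let $\Gamma=(2^kp/\gamma)^k$ and $0\le\tau\le\Gamma^{-C}$. Given the witnesses and $\mathrm{EXP}_\tau$, BuildTree runs in time $(2^kp)^{O(k)}$ and returns a causal tree of degree at most $k$ with*
$$|h(x)-f(x)|\le\Gamma^C\tau^{1/4}\quad\text{for all }x\in\{0,1\}^p.$$

The proof occupies the next four subsections. We write $X\lesssim Y$ if $X\le\Gamma^{c}Y$ for an absolute constant $c$. Thus $p$, $1/\gamma$, $2^{k^2}$ and $k^k$ are all $\lesssim1$. These constants do not depend on $C$, which is chosen last. We fix any $\theta\in(0,1]$ with $\theta^4\ge\tau$ and prove that $|h-f|\lesssim\theta$. The theorem follows by taking $\theta=\tau^{1/4}$, or by letting $\theta\to0$ if $\tau=0$.

We make two harmless assumptions about the target. Every gate has at least two parents, since a gate with one parent can be merged into an adjacent gate. Also, for every node $v$ other than the root, $u_v$ takes both values 0 and 1 on Boolean inputs. This is the control normal form of Tadepalli and Russell (2021, Theorem 2), obtained by rescaling each $u_v$ to have range $[0,1]$, and it leaves $f$ unchanged.

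Finally, Lemma 1 applied to the witness of any leaf under $c$ gives
$$\|\partial_cg_v\|\ge\gamma\quad\text{for every gate }v\text{ and every }c\in Pa(v). \tag{2}$$

### Finding Open Contexts

A witness makes one path to the root visible. Our tests need contexts in which several paths are visible at once.

**Definition 3** *The* cube *$(J,z)$ consists of the points of $[0,1]^p$ that agree with the Boolean point $z$ outside $J$. A gate $b$ is a* link *of a set $S$ of leaves if $|S_b|=1$, and a* fork *of $S$ if $|S_b|\ge2$. Let $\sigma_S$ be the product of $\phi_{b,S_b}$ over the links of $S$. The cube is $\rho$-*open *if for every nonempty $S\subseteq J$ it contains a Boolean point at which $|\sigma_S|\ge\rho$.*

Algorithm 3 searches over states $(\mathcal S,z)$, where $\mathcal S$ is a family of nonempty sets of inputs and $z$ is a Boolean point. We write $J=\bigcup\mathcal S$. The search moves $z$ toward a witness while protecting the effects $\partial_Sf$ for $S\in\mathcal S$. Moving one justifying assignment toward another is a familiar device in the exact learning of read-once formulas. Here we must also bound how much the effects shrink.

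**Algorithm 3** ListCubes

1. Create the state $(\{\{i\}\},a^i)$ for every input $i$.
2. For every created state $(\mathcal S,z)$ with $|J|<8k$ and every *goal* $j\notin J$, run lines 3–5 on a copy of the state.
3. While some $s\notin J\cup\{j\}$ has $z_s\ne a^j_s$ and satisfies $|\partial_{S\cup\{s\}}\tilde f(z)|\le|\partial_S\tilde f(z)|/(4p)$ for all $S\in\mathcal S$, set $z_s\leftarrow a^j_s$.
4. For every $s\notin J$ and every nonempty subfamily of $\mathcal S$, create the state obtained by adding $s$ to each set of the subfamily.
5. For every $S'\subseteq J$, create the state $(\mathcal S\cup\{S'\cup\{j\}\},z)$.
6. List the cubes $(J,z)$ of all created states. The *test points* are the points of these cubes whose coordinates lie in $\mathbb G$.

Each step adds one input to $J$, and $|\mathcal S|\le|J|\le8k$. A state has at most $p(p+1)2^{8k}$ successors. Hence there are $(2^kp)^{O(k)}$ states and test points. Put
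$$\varrho=\frac{\gamma}{2^{10k}p},\qquad\rho=2^{-8k}\varrho^{8k}.$$
Then $1/\rho\lesssim1$, so we may assume $\tau\le\rho/(16p)$.

**Lemma 3** *Let $I$ be a nonempty set of at most five leaves, and let $X$ be a set of at most four gates, each met by $I$. Some listed cube $(J,z)$ is $\rho$-open, has $I\subseteq J$, and has $J$ meeting every parent of every gate in $X$.*

**Proof:** For a state, let $\mathcal F$ be the set of distinct pairs $(b,S_b)$ with $S\in\mathcal S$ and $S_b\neq\emptyset$. Define
$$\Psi=\prod_{(b,K)\in\mathcal F}2^{1-|K|}\,|\phi_{b,K}(z)|.$$
Every term is at most 1, so $|\partial_Sf(z)|\ge\Psi$ for all $S\in\mathcal S$. We follow one branch of the search along which $\Psi\ge\varrho^{|J|}$. It starts at the initial state of a leaf of $I$, where $\Psi\ge\gamma$.

*The effect of line 3.* Each derivative in line 3 is estimated within $2^{8k}\tau\le\varrho^{8k}/(16p)$. As long as $\Psi\ge\varrho^{8k}$, the true ratio $|\partial_{S\cup\{s\}}f|/|\partial_Sf|$ is therefore at most $1/(2p)$ if the comparison succeeds, and at least $1/(8p)$ if it fails.

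Flipping $z_s$ changes $\partial_Sf$ by $\pm\partial_{S\cup\{s\}}f$ and affects only one factor of $S$. So each flip changes at most $8k$ terms of $\Psi$, and multiplies each by at least $1-1/(2p)$. There are at most $p$ flips. By induction on the flips, $\Psi$ stays at least $2^{-8k}\varrho^{|J|}\ge\varrho^{8k}$ throughout line 3.

*The choice of successor.* After line 3, call $s\notin J\cup\{j\}$ *blocked* if $z_s\ne a^j_s$. Let $v$ be the lowest gate above $j$ that has a blocked leaf or a leaf of $J$ under it. Let $c$ be its parent with $j\in L(c)$. Then $L(c)$ contains no leaf of either kind. Let $H=J_v$. There are two cases.

(i) Some blocked leaf $s$ lies under a parent of $v$ outside $H$. Choose $S\in\mathcal S$ for which the comparison for $s$ fails. Let $b$ be the lowest gate above $s$ that $S$ meets, and put $K=S_b$. Use line 4 to add $s$ to every $S''\in\mathcal S$ with $S''_b=K$.

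This removes $(b,K)$ from $\mathcal F$. The only pairs that can enter $\mathcal F$ are those of $S\cup\{s\}$ at $b$ and at the gates between $s$ and $b$. By Lemma 1, the product of their factors has absolute value
$$|\phi_{b,K}|\cdot|\partial_{S\cup\{s\}}f|/|\partial_Sf|\ge|\phi_{b,K}|/(8p).$$
The normalization contributes another $1/2$, so $\Psi$ is multiplied by at least $1/(16p)$.

(ii) There is no such leaf. Then $H\ne\emptyset$, and $z$ agrees with $a^j$ under all parents of $v$ outside $H$, except possibly at $j$. In particular, $\pi=|\partial_ju_c|$ has the same value at $z$ and at $a^j$. Lemma 1 gives $\pi|\phi_{v,\{c\}}(a^j)|\ge\gamma$. Expanding $\partial_cg_v$ in the coordinates $H$ gives
$$\phi_{v,\{c\}}(a^j)=\sum_{K\subseteq H}\phi_{v,K\cup\{c\}}(z)\prod_{e\in K}\big(u_e(a^j)-u_e(z)\big).$$
Hence some $K\subseteq H$ has $\pi|\phi_{v,K\cup\{c\}}(z)|\ge\gamma2^{-k}$.

Choose $S^0\in\mathcal S$ meeting $v$, and for each $e\in K$ choose $S^e\in\mathcal S$ meeting $e$. Use line 5 with
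$$S'=(S^0\setminus L(v))\cup\bigcup_{e\in K}(S^e\cap L(e)).$$
Outside the subtree of $v$, the factors of $S'\cup\{j\}$ are those of $S^0$. In the subtree of $e\in K$ they are those of $S^e$. Only $\phi_{v,K\cup\{c\}}$ and the factors of $\partial_ju_c$ can be new. So $\Psi$ is multiplied by at least $\gamma4^{-k}$.

In either case the whole step multiplies $\Psi$ by at least $\varrho$, as required.

*The choice of goals.* For each $j\in I\setminus J$, use the goal $j$ until case (ii) occurs. The gate $v$ stays the same during these steps: after the first one $J$ meets $v$, and $L(c)$ never acquires a blocked leaf or a leaf of $J$. Each occurrence of case (i) makes $J$ meet a new parent of $v$ other than $c$. So $j$ enters $J$ within $k$ steps.

Next, while a gate of $X$ has a parent that $J$ does not meet, take a goal under that parent. Then $v$ is either this gate or lies in the subtree of that parent. In both cases the step makes $J$ meet one more parent of the gate. In total $|J|\le1+4k+4(k-1)<8k$, so the search contains this branch.

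*Openness.* Let $\emptyset\ne S\subseteq J$. For each link $b$ of $S$, with $S_b=\{c\}$, choose $S^b\in\mathcal S$ meeting $c$, and put $D_b=S^b\cap(L(b)\setminus L(c))$. As in Lemma 1, $\partial_{D_b}\phi_{b,\{c\}}$ is the product of the factors of $S^b$ at $b$ and in the subtrees of the other parents of $b$.

The sets $L(b)\setminus L(c)$ are disjoint for different links. So, for $D=\bigcup_bD_b$, the derivative $\partial_D\sigma_S(z)$ is a product of factors indexed by distinct members of $\mathcal F$. Its absolute value is at least $\Psi\ge\varrho^{8k}$. It is also a signed sum of at most $2^{8k}$ values of $\sigma_S$ at Boolean points of the cube, so one of these has absolute value at least $\rho$. □

### Splitting the Inputs

For inputs $i,j$ and $l\notin\{i,j\}$, define the score
$$W_{ij;l}=f_if_{jl}-f_jf_{il}.$$
It is the numerator of $\partial_l(f_j/f_i)$. Its vanishing is the separability condition of Leontief (1947), and a division-free relative of the ratio test of Tadepalli and Russell (2021).

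If $i,j\in L(v)$ and $l\notin L(v)$, then $W_{ij;l}\equiv0$, because $f$ is affine in $u_v$ with coefficients that depend only on leaves outside $L(v)$. Also $W_{ii;l}\equiv0$. Expanding both sides verifies the identities
$$f_sW_{ij;l}=f_iW_{sj;l}-f_jW_{si;l}, \tag{3}$$
$$f_sW_{ij;l}=f_lW_{ij;s}+f_iW_{sl;j}-f_jW_{sl;i}. \tag{4}$$

Let $\tilde W$ be the score computed from $\tilde f$. At a test point this takes $2^{O(k)}$ queries. First derivatives of $f$ and $\tilde f$ are bounded by 1 and differ by at most $2\tau$. Second derivatives are bounded by 2 and differ by at most $4\tau$. Hence $|\tilde W-W|\le16\tau$.

For distinct $s,j,l$, draw an *$s$-arc* from $j$ to $l$ if $|\tilde W_{sj;l}|>16\tau$ at some test point. If the arc is present, then $W_{sj;l}\not\equiv0$. If it is absent, then $|W_{sj;l}|\le32\tau$ at every test point.

**Algorithm 4** Split($U$)

1. For every sequence of distinct *pivots* $s_1,\dots,s_r\in U$ with $2\le r\le k$, run lines 2–3.
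2. For each $a$, let $M_a$ be the set of elements of $U$ from which no pivot other than $s_a$ can be reached by zero or more $s_a$-arcs within $U$.
3. If $\bigcup_aM_a=U$, return the parts $A_a=M_a\setminus\bigcup_{b<a}M_b$.

In exact decomposition theory, the difference of two overlapping modules is a module (Möhring and Radermacher 1984). Line 3 relies on an approximate version of this fact.

**Definition 4** *A nonempty proper subset $A$ of the inputs is* certified *if for all distinct $i,j\in A$ and all $l\notin A$ there are inputs $s,s'$ such that $|f_sf_{s'}W_{ij;l}|\le128\tau$ at every test point.*

**Lemma 4** *If $|U|\ge2$, then Split($U$) returns a partition of $U$ into between 2 and $k$ nonempty parts. Every node built by BuildTree, other than the root, is certified.*

**Proof:** Take the lowest gate of the target that has all of $U$ under it. Choose one pivot $s_a\in U$ under each parent $c_a$ that $U$ meets. No $s_a$-arc leaves $L(c_a)$, so $U\cap L(c_a)\subseteq M_a$, and the condition in line 3 holds. For any choice of pivots, $s_a$ belongs to $M_a$ and to no other $M_b$. So the returned parts are nonempty.

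Now let $A$ be a node, with $i,j\in A$ and $l\notin A$. In the call that separates $l$ from $A$, we have $i,j\in A_a$ and $l\in U\setminus A_a$ for some $a$. No $s_a$-arc goes from $M_a$ to $U\setminus M_a$. By (3), at every test point,
$$|f_{s_a}W_{ij;l'}|\le64\tau\quad\text{for all }l'\in U\setminus M_a.$$
If $l\notin M_a$, we are done. Otherwise $l\in M_b$ for some $b<a$, while $i,j\notin M_b$. Then $|W_{s_bl;i}|$ and $|W_{s_bl;j}|$ are at most $32\tau$, and the display applies with $l'=s_b$. Multiplying (4), with $s=s_b$, by $f_{s_a}$ gives $|f_{s_a}f_{s_b}W_{ij;l}|\le128\tau$. □

### Justifying the Splits

A certified set need not be a subtree of the target, and it has been examined only at the test points. We now show that it nevertheless acts like a subtree on all inputs.

**Definition 5** *A $j$-*response *of a gate $v$ is a function of $t\in[0,1]^{Pa(v)}$ of the following form. If $j$ is under a parent $e$ of $v$, it is $\partial_eg_v$. Otherwise, let $w$ be the lowest gate above both $j$ and $v$, and let $e'$ be the parent of $w$ with $j\in L(e')$. A $j$-response is then obtained from $\phi_{w,\{e'\}}$ by fixing the leaves outside $L(v)$ to Boolean values and giving the parents of $v$ the values $t$.*

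Responses are multilinear and bounded by 1 in absolute value. For multilinear $H$ and $F$, put $[H,F]_d=H\,\partial_dF-F\,\partial_dH$. If $t$ and $t'$ differ only in coordinate $d$, then
$$H(t)F(t')-H(t')F(t)=(t'_d-t_d)\,[H,F]_d(t). \tag{5}$$

**Lemma 5** *Let $A$ be certified. Let $c$ and $d$ be parents of a gate $v$ such that $A$ meets $c$ but not $d$. Then $\|[\partial_cg_v,F]_d\|\lesssim\theta$ for every $j\in A$ and every $j$-response $F$ of $v$.*

**Proof:** Write $g=g_v$, and use subscripts $c,d,e$ for its derivatives. If $j\in L(c)$, then $F=g_c$ and the bracket is zero. Otherwise choose $i\in A\cap L(c)$ and $l\in L(d)$. Let $s,s'$ be as in Definition 4, and write $W=W_{ij;l}$.

*Step 1: controlling a few gates.* Let $X$ be a set of at most four gates met by $\{i,j,l\}$ that contains every fork of $\{i,j,l\}$. Apply Lemma 3 with $I=\{i,j,l,s,s'\}$, and restrict all polynomials to the resulting cube. By Lemma 2(a), $\|f_sf_{s'}W\|\lesssim\tau$. Openness gives $\|f_s\|,\|f_{s'}\|\ge\rho$. By Lemma 2(b), $|W|\lesssim\tau$ on the cube.

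Let $S$ consist of $i,j,l$ and one leaf of $J$ under each parent of a gate of $X$ that $\{i,j,l\}$ does not meet. The forks of $S$ are exactly the gates of $X$. Fix the leaves outside $S$ as in a Boolean point of the cube where $|\sigma_S|\ge\rho$. Each link of $S$ becomes an affine map of one variable. Any product of slopes of distinct links has absolute value in $[\rho,1]$.

Each leaf of $S$ reaches a parent of a fork through a possibly empty chain of links. Call the value of that parent a *port*. If the chain has slope $\lambda$, every port value in $[0,1]$ is produced by a real value of the leaf of magnitude at most $1/|\lambda|$. The chains are disjoint, so Lemma 2(a) gives
$$|W|\lesssim\tau\rho^{-4}\lesssim\tau\quad\text{whenever all ports lie in }[0,1]. \tag{6}$$

*Step 2: $j$ is under a third parent $e$ of $v$.* Take $X=\{v\}$. By the chain rule,
$$W=\Lambda_0^2\Lambda_i\Lambda_j\Lambda_l\,[g_c,g_e]_d.$$
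Here $\Lambda_0$ is the slope from $v$ to the root, and $\Lambda_i,\Lambda_j,\Lambda_l$ are the slopes of the chains of $i,j,l$. The coefficient has absolute value at least $\rho^2$, so (6) proves the claim.

*Step 3: $j\notin L(v)$.* Let $w$ and $e'$ be as in Definition 5. Let $v_1,\dots,v_n$ be the gates strictly between $v$ and $w$, in upward order, and let $e$ be the parent of $w$ on this path.

Give the parents of $v_m$ that are off the path a vector $y_m$ of values in $[0,1]$. Then $v_m$ becomes an affine map $T_m^{y_m}$ that takes $[0,1]$ into itself. Its slope $\lambda_m(y_m)$ lies in $[-1,1]$. For $y=(y_1,\dots,y_n)$, write the composition of these maps as $T^y(\xi)=\mu(y)+\lambda(y)\xi$.

Let $y_0$ denote the values of the parents of $w$ other than $e$ and $e'$. If $e$ has value $\xi$, then $\partial_{e'}g_w=\beta_0+\beta_1\xi$, where $\beta_0$ and $\beta_1$ depend only on $y_0$. Every $j$-response has the form $F=\beta_0+\beta_1T^y(g(t))$. Its bracket is
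$$B=[g_c,F]_d=\beta_1D_1\lambda(y)-D_0\big(\beta_0+\beta_1\mu(y)\big),$$
where $D_0=g_{cd}(t)$ and $D_1=(g_cg_d-g\,g_{cd})(t)$. We have $|\beta_1|\le2$, $|D_0|\le2$, $|D_1|\le3$ and $|\beta_0+\beta_1\mu(y)|\le1$.

For $1\le m\le n$, apply Step 1 with $X=\{v,w,v_m,v_{m+1}\}$. Here and below, terms with index $n+1$ are omitted. The chain rule gives
$$W=\Lambda\cdot\partial_eg_w\cdot\lambda_m\lambda_{m+1}\cdot B,$$
where $\Lambda$ is a constant with $|\Lambda|\ge\rho^2$ and the other terms are polynomials in the ports. By (2), (6) and Lemma 2(b), there is a bound $\omega\lesssim\tau$, and for each $m$ a setting $y^m$, such that:

> $(*)$ $|B|\le\omega$ for all $t$, all $y_0$, and all $y$ that agree with $y^m$ outside positions $m$ and $m+1$. The slopes under $y^m$ outside these positions have a product of absolute value at least $\rho$.

If $n=0$, the same argument with $X=\{v,w\}$ completes the proof. So assume $n\ge1$.

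*Step 4: arbitrary settings of the path.* Fix $t$ and $y_0$, and regard $B$ as a function of $y$. By $(*)$ and (2), some setting $\bar y$ has $|B(\bar y)|\le\omega$ and $|\lambda(\bar y)|\ge\rho\gamma^2$.

If $|\beta_1|\le\theta$, then $|B(y)-B(\bar y)|\le8\theta$ for all $y$, and we are done.

If $|D_0|\le\theta$, then $|B(y)-\beta_1D_1\lambda(y)|\le\theta$ for all $y$. Taking $y=\bar y$ gives $|\beta_1D_1|\lesssim\theta$, and again we are done.

Otherwise put $r=-D_1/D_0$. Then
$$B(y)=-D_0\big(\beta_0+\beta_1T^y(r)\big),\qquad|D_0\beta_1|>\theta^2,\qquad|r|\le3/\theta.$$
The maps $T_m^{y_m}$ are 1-Lipschitz and preserve $[0,1]$. So all successive images of $r$ lie within $3/\theta$ of $[0,1]$.

Let $\nu=2\omega/(\theta^2\rho\gamma)$. Since $\nu\lesssim\sqrt\tau$, we may assume $\nu\le\gamma/2$. Call a point $\xi$ within $3/\theta$ of $[0,1]$ *still at $m$* if $T_m^{y_m}(\xi)$ varies by at most $\nu$ as $y_m$ varies.

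Two points that are still at $m$ differ by at most $16\nu/(\gamma\theta)$. To see this, apply (2) to a parent of $v_m$ off the path. It gives two settings $y_m,y'_m$ for which the affine function $E=T_m^{y_m}-T_m^{y'_m}$ has $|E|\ge\gamma$ at some point of $[0,1]$. A still point is within $4/\theta$ of that point and has $|E|\le\nu\le\gamma/2$. So the slope of $E$ has absolute value at least $\gamma\theta/8$, which gives the bound.

Let $r_m$ be the image of $r$ under the first $m-1$ maps with the setting $y^m$. For $m<n$, property $(*)$ shows that $T_{m+1}^{y_{m+1}}(T_m^{y_m}(r_m))$ varies by at most $\gamma\nu$ as $y_m$ and $y_{m+1}$ vary. Hence every $T_m^{y_m}(r_m)$ is still at $m+1$. Choosing $y_{m+1}$ with $|\lambda_{m+1}|\ge\gamma$ shows that $r_m$ is still at $m$. Property $(*)$ also shows directly that $r_n$ is still at $n$. Therefore
$$|T_m^{y_m}(r_m)-r_{m+1}|\le16\nu/(\gamma\theta)\quad\text{for all }m<n\text{ and all }y_m.$$

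Now let $y$ be arbitrary. Since $r_1=r$ and the maps are 1-Lipschitz, the image of $r$ under the first $n-1$ maps is within $16p\nu/(\gamma\theta)$ of $r_n$. Compare $y$ with the setting that agrees with $y$ at position $n$ and with $y^n$ elsewhere. By $(*)$,
$$|B(y)|\le\omega+64p\nu/(\gamma\theta)\lesssim\tau/\theta^3\le\theta.\qquad\square$$

The next lemma says that the inputs outside a certified set can do little more than rescale its effects. From now on, $f(x,y)$ denotes the value of $f$ when $x$ is assigned to $A$ and $y$ to the other inputs.

**Lemma 6** *Let $A$ be certified. There are a Boolean assignment $y^*$ and a function $\kappa$ with values in $[-1,1]$ such that, for all Boolean $x,x',y$,*
$$\big|f(x,y)-f(x',y)-\kappa(y)\big(f(x,y^*)-f(x',y^*)\big)\big|\lesssim\theta.$$

**Proof:** Consider a gate $v$ for which the set $M$ of parents met by $A$ and the set $N$ of remaining parents are both nonempty. Write the argument of $g=g_v$ as $(t,r)\in[0,1]^N\times[0,1]^M$, and write $g_e=\partial_eg$. By a response we mean a $j$-response of $v$ for some $j\in A$. Each $g_e$ with $e\in M$ is one.

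Fix $c\in M$. For a response $F$, we first show that the polynomial
$$E(t,t',r,r')=F(t,r)g_c(t',r')-F(t',r)g_c(t,r')$$
has $\|E\|\lesssim\theta$.

Let $t=t^0,\dots,t^{|N|}=t'$ and $r=r^0,\dots,r^{|M|}=r'$ be the sequences that replace one coordinate at a time, in a fixed order. Apply Lemma 2(b) to $E$ and to the at most $k(k+1)^2$ polynomials $g_e(t^a,r^b)$ with $e\in M$. By (2), we obtain a point at which $\|E\|\lesssim|E|$ and $1/|g_e(t^a,r^b)|\lesssim1$ for all $e,a,b$. We work at this point.

Let $F'$ be any response. By (5) and Lemma 5, the ratio $F'/g_e$ changes by $\lesssim\theta$ between $(t^a,r^b)$ and $(t^{a+1},r^b)$. Summing over $a$ gives
$$|F'(t,r^b)-R(e,b)F'(t',r^b)|\lesssim\theta,\qquad\text{where }R(e,b)=\frac{g_e(t,r^b)}{g_e(t',r^b)}. \tag{7}$$
Taking $F'=g_c$ shows that $|R(c,b)-R(e,b)|\lesssim\theta$. If $r^b$ and $r^{b+1}$ differ in coordinate $e$, then $R(e,b)=R(e,b+1)$, because $g_e$ does not depend on that coordinate. Summing over $b$ gives $|R(c,0)-R(c,|M|)|\lesssim\theta$. Since
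$$E=g_c(t',r')\big(F(t,r)-R(c,|M|)F(t',r)\big),$$
inequality (7) with $F'=F$, $e=c$ and $b=0$ yields $\|E\|\lesssim\theta$.

Let $(t^*,r^*)$ be a Boolean point that maximizes $|g_c|$, and put $\kappa_v(t)=g_c(t,r^*)/g_c(t^*,r^*)$. Then $|\kappa_v|\le1$, and neither $\kappa_v$ nor $t^*$ depends on $F$. By (2) and the bound on $E$,
$$|F(t,r)-\kappa_v(t)F(t^*,r)|\lesssim\theta\quad\text{for all }t,r\text{ and every response }F. \tag{8}$$

Let $Y_v$ be the set of leaves under $N$. By the control normal form, some Boolean assignment $y^*_v$ to $Y_v$ gives the parents in $N$ the values $t^*$. For $j\in A$, only one factor of $f_j$ in Lemma 1 depends on $Y_v$. That factor is a $j$-response of $v$, and the others are bounded by 1. So (8) says that $f_j$ at any Boolean point is within $\lesssim\theta$ of $\kappa_v$ times its value after $Y_v$ is reset to $y^*_v$. Here $\kappa_v$ is evaluated at $(u_d)_{d\in N}$, which depends only on the original values of $Y_v$.

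The sets $Y_v$ partition the complement of $A$. Reset them one at a time, let $y^*$ combine the $y^*_v$, and put $\kappa=\prod_v\kappa_v$. Since $|\kappa_v|\le1$, the errors add, and
$$|f_j(x,y)-\kappa(y)f_j(x,y^*)|\lesssim\theta\quad\text{for all }j\in A.$$
Summing along a shortest path from $x'$ to $x$ proves the lemma. □

### Estimating the CPTs

We estimate the tables by the method of control and context inputs of Tadepalli and Russell (2021). Each node $A$ other than the root receives two control assignments $x^0(A)$ and $x^1(A)$ to its inputs. For a leaf they are 0 and 1.

**Algorithm 5** FitCPT($A$), where $A$ has parents $A_1,\dots,A_r$

1. For $b\in\{0,1\}^r$, let $x[b]$ be the concatenation of $x^{b_1}(A_1),\dots,x^{b_r}(A_r)$.
2. If $A$ is the root, set entry $b$ of its CPT to $\tilde f(x[b])$ for every $b$, and stop.
3. Choose $i\in A$, and let $y(A)$ be the part of $a^i$ outside $A$. Put $e_b=\tilde f(x[b],y(A))$.
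4. Let $x^0(A)$ and $x^1(A)$ be assignments $x[b]$ that attain $e_{\min}=\min_be_b$ and $e_{\max}=\max_be_b$, respectively.
5. Set entry $b$ to $(e_b-e_{\min})/(e_{\max}-e_{\min})$, or to 0 if the denominator is 0.

**Proof of Theorem 1:** All entries lie in $[0,1]$, so by Lemma 4 the output is a causal tree of degree at most $k$. There are $(2^kp)^{O(k)}$ test points, and each of the fewer than $p$ calls to Split examines at most $kp^k$ sequences. This gives the time bound.

Let $\theta_1\lesssim\theta$ bound the error in Lemma 6, and put $\Delta=(3\theta_1+4\tau)/\gamma$. Let $A$ be a gate of the output other than the root, and let $\pi$ be entry $b$ of its CPT. Define
$$R(y)=f(x[b],y)-(1-\pi)f(x^0(A),y)-\pi f(x^1(A),y).$$
We claim that $|R(y)|\le\Delta$ for all Boolean $y$. This is trivial if $\theta_1>\gamma/2$, so suppose otherwise.

Line 5 gives $|R(y(A))|\le2\tau$. Since $R$ is a convex combination of two differences, Lemmas 4 and 6 give $|R(y)-\kappa(y)R(y^*)|\le\theta_1$. Lemma 6 applied to the witness in line 3 gives $|\kappa(y(A))|\ge\gamma-\theta_1\ge\gamma/2$. Thus $|R(y^*)|\le2(2\tau+\theta_1)/\gamma$, and the claim follows.

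Let $h_A(x)$ be the probability that node $A$ of the output equals 1, and let $n_A$ be the number of gates in its subtree. We show by induction that, for every node $A$ other than the root and all Boolean $x,y$,
$$\big|f(x,y)-(1-h_A(x))f(x^0(A),y)-h_A(x)f(x^1(A),y)\big|\le n_A\Delta. \tag{9}$$
The left side is zero at a leaf. At a gate, apply (9) to its parents in succession. Each application takes a convex combination, so the errors add. We find that $f(x,y)$ is within $(n_A-1)\Delta$ of $\sum_bw_b(x)f(x[b],y)$, where $w_b(x)$ is the probability in the output model that the parents take the values $b$. Applying the claim to each $x[b]$ gives (9).

At the root, the same expansion shows that $f(x)$ is within $p\Delta$ of $\sum_bw_b(x)f(x[b])$, which is within $\tau$ of $h(x)$. Hence $|h-f|\le p\Delta+\tau\lesssim\theta$. □

## Sample Complexity Analysis

Theorem 1 holds on all inputs, so the distribution matters only in the choice of $V$. An Occam argument (Blumer et al. 1987) over the possible sets $V$ now gives the main result.

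**Theorem 2** *There is an absolute constant $C_1$ with the following property. Let the target be any causal tree with $p$ inputs and degree at most $k$, and let $P$ be any distribution. Let $\epsilon,\delta\in(0,1)$ and $\eta\in[0,1]$, and put*
$$m=\left\lceil\frac{p\ln2+\ln(2/\delta)}{\epsilon}\right\rceil,\qquad\tau=\left(\frac{\eta}{2^kp}\right)^{C_1k}.$$
*From $m$ unlabeled examples, with probability at least $1-\delta$, Learn outputs a causal tree of degree at most $k$ that satisfies (1), in each of the following settings.*

1. *With $\mathrm{EXP}_\tau$, it uses $O(mp^3)+(2^kp)^{O(k)}$ time and queries.*
2. *With the exact oracle and $\eta=0$, the same bounds hold, and (1) reads $\Pr_{x\sim P}(h(x)\ne f(x))\le\epsilon$.*
3. *With sampled experiments and $\eta>0$, it uses $(2^kp/\eta)^{O(k)}\,m\ln(m/\delta)$ time and experiments.*

**Proof:** Call $V$ *bad* if $\Pr_{x\sim P}(|f(x)-f_V(x)|>\eta/2)>\epsilon$. The probability that some bad $V$ has $|f-f_V|\le\eta/2$ on the whole sample is at most $2^pe^{-\epsilon m}\le\delta/2$. Assume that this does not happen.

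For large $C_1$ we have $\tau\le\gamma/2$, where $\gamma=\eta/(6p)$. Each removal in line 2 of Learn changes $f_V$ on each example by at most $2\gamma+2\tau\le3\gamma$. The final $V$ therefore has $|f-f_V|\le\eta/2$ on the sample, and is not bad. It remains to show that $|h-f_V|\le\eta/2$ everywhere. This is immediate if $|V|\le1$.

Let $|V|\ge2$. If $\eta>0$, line 4 supplies a $\gamma$-witness in $f_V$ for every input of $V$, and $\Gamma\le(2^kp/\eta)^{3k}$. For large $C_1$, Theorem 1 applies and gives error at most $\eta/2$. If $\eta=0$, then $\tau=0$ and the effects in line 4 are nonzero. Theorem 1, with the smallest of their absolute values as its parameter $\gamma$, gives $h=f_V$.

Lines 2–4 make $O(mp^2)$ queries, each of length $p$. Together with Theorem 1, this proves parts 1 and 2.

For part 3, let $N=O(mp^2)+(2^kp)^{O(k)}$ bound the number of queries. Answer each new query by the mean of $\lceil\ln(4N/\delta)/(2\tau^2)\rceil$ sampled experiments. By Hoeffding's inequality and a union bound, all answers are within $\tau$ with probability at least $1-\delta/2$. The argument above then applies. □

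The oracle errors in part 1 may be adversarial. So part 1 also covers a mechanism that is only within $\tau$ of a causal tree on every input, with $\eta+\tau$ in place of $\eta$.

We close with two lower bounds. The first combines the usual sample size argument (Ehrenfeucht et al. 1989) with the observation of Tadepalli and Russell (2021) that causal trees can hide passwords.

**Theorem 3** *Let $\epsilon\le1/8$, $\delta\le1/4$ and $\eta<1/2$. Let $Q\ge1$ and $w=\lceil\log_2(8Q+1)\rceil\le p$. A learner for causal trees of degree 2 that makes at most $Q$ exact queries needs more than $\lfloor p/w\rfloor/(64\epsilon)$ examples, even if they are labeled.*

**Proof:** Form $n=\lfloor p/w\rfloor$ disjoint blocks of $w$ inputs. Independently give each block $b$ a uniform nonzero password and a uniform bit $\beta_b$. Let $f(x)=1$ if some block with $\beta_b=1$ holds its password, and $f(x)=0$ otherwise. This is a causal tree of degree 2. Let $e_b$ hold the password in block $b$ and zeros elsewhere, so that $f(e_b)=\beta_b$. Let $P$ put mass $8\epsilon/n$ on each $e_b$ and the rest on the zero vector.

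With at most $n/(64\epsilon)$ examples, $e_b$ is sampled with probability at most $1/8$. If it is not sampled, the run with $\beta_b=0$ is independent of password $b$. That run queries the password with probability at most $Q/(2^w-1)\le1/8$. So with probability at least $3/4$ the runs for the two values of $\beta_b$ coincide, and the learner errs by more than $\eta$ at $e_b$ with probability at least $3/8$.

The expected fraction of such blocks is thus at least $3/8$. This fraction exceeds $1/8$ with probability at least $2/7>\delta$, and in that case (1) fails. □

Second, the exponent of $p$ in Theorem 1 must grow linearly with $k$. Let $p>k\ge3$. For a set $S$ of $k-1$ inputs, consider the function that is 1 exactly when the inputs in $S$ are equal and all other inputs are 1. It is a causal tree of degree $k$, and the all-ones point is a 1-witness for every input. Only one other point has value 1, and that point determines $S$. Achieving error below $1/2$ on all inputs from these witnesses therefore takes $\Omega\big(\binom p{k-1}\big)$ queries.

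## Conclusions and Future Work

Boolean causal trees of bounded degree are PAC-learnable in polynomial time from random inputs and sampled outcomes, with no assumption on the distribution, the depth or the CPTs. This answers the question of Tadepalli and Russell (2021) about approximate oracles and removes faithfulness from their theorem. For fixed degree we have $p=O(q)$, so the sample size also improves to $O((q+\log\frac1\delta)/\epsilon)$.

The result is theoretical, and we have not optimized the constants in the exponents. When the oracle is exact and $\alpha$ is large, the earlier algorithm has the better running time. It remains open whether the exponent of $1/\eta$ can be made independent of $k$. Our lower bound on the exponent of $p$ concerns reconstruction on all inputs, and does not settle the corresponding question for PAC learning. Finally, the analysis uses the fact that a Boolean latent variable passes a single number to its child, so larger latent domains would need a different argument.

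## References

Angluin, D.; Aspnes, J.; Chen, J.; Eisenstat, D.; and Reyzin, L. 2009. Learning Acyclic Probabilistic Circuits Using Test Paths. *Journal of Machine Learning Research* 10: 1881–1911.

Angluin, D.; Hellerstein, L.; and Karpinski, M. 1993. Learning Read-Once Formulas with Queries. *Journal of the ACM* 40(1): 185–210.

Blumer, A.; Ehrenfeucht, A.; Haussler, D.; and Warmuth, M. K. 1987. Occam's Razor. *Information Processing Letters* 24(6): 377–380.

Bshouty, N. H.; Hancock, T. R.; and Hellerstein, L. 1995a. Learning Boolean Read-Once Formulas over Generalized Bases. *Journal of Computer and System Sciences* 50(3): 521–542.

Bshouty, N. H.; Hancock, T. R.; and Hellerstein, L. 1995b. Learning Arithmetic Read-Once Formulas. *SIAM Journal on Computing* 24(4): 706–735.

Cohen, O. I. 2026. Learning the Topology of Tree Tensor Networks with Optimal Copy Complexity. arXiv:2611.38807.

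Ehrenfeucht, A.; Haussler, D.; Kearns, M.; and Valiant, L. 1989. A General Lower Bound on the Number of Examples Needed for Learning. *Information and Computation* 82(3): 247–261.

Leontief, W. 1947. Introduction to a Theory of the Internal Structure of Functional Relationships. *Econometrica* 15(4): 361–373.

Möhring, R. H.; and Radermacher, F. J. 1984. Substitution Decomposition for Discrete Structures and Connections with Combinatorial Optimization. *Annals of Discrete Mathematics* 19: 257–356.

Schapire, R. E. 1994. Learning Probabilistic Read-once Formulas on Product Distributions. *Machine Learning* 14: 47–81.

Shpilka, A.; and Volkovich, I. 2014. On Reconstruction and Testing of Read-Once Formulas. *Theory of Computing* 10: 465–514.

Tadepalli, P.; Barrie, C.; and Russell, S. J. 2019. Learning Causal Trees with Latent Variables via Controlled Experimentation. In *AAAI Spring Symposium on Beyond Curve Fitting: Causation, Counterfactuals, and Imagination-Based AI*.

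Tadepalli, P.; and Russell, S. J. 2021. PAC Learning of Causal Trees with Latent Variables. In *Proceedings of the AAAI Conference on Artificial Intelligence* 35(11). doi:10.1609/aaai.v35i11.17175.
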